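# Directional divergence with infinite data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji and Telgarsky proved that once a homogeneous ReLU network fits a finite training set, gradient flow converges in direction and all normalized margins converge. We show that on a data distribution, this can fail for every depth, width and initialization at once. Take any dataset, and mix in an arbitrarily small mass of positive examples drawn from an explicit $C^\infty$ density in two new coordinates. Then no bias-free ReLU network converges in direction to a separating predictor. Whenever the flow maintains a positive margin, its normalized weights travel a distance $\Omega((\ln\ln t)^b)$, for any prescribed $b<1/2$, and the margin of almost every added example oscillates. On $n$ samples from this distribution, the distance is finite but unbounded in $n$. Our density is very thin near the boundary of its support, and for networks with locally Lipschitz gradients we determine how thin a counterexample must be. If the support is semialgebraic and its balls of radius $r$ have mass at least $\exp(-\exp(Cr^{-\kappa}))$, then directional convergence holds for $\kappa<1/2$ and can fail for $\kappa=1/2$.

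## 1 Introduction

When a homogeneous network separates its training data, the logistic loss has no finite minimizer, and the weights $W_t$ grow forever. Ji and Telgarsky (2020) showed that the predictor nevertheless settles: gradient flow moves $W_t/\|W_t\|$ along a curve of finite length. Their theorem holds at any width, and has since been extended well beyond homogeneous models (Cai et al., 2025; Do et al., 2026a,b).

These proofs all require the risk to be definable in an o-minimal structure. This is usually read as a mild condition on the architecture, but it is also a condition on the data. A finite sum of definable functions is definable, whereas an expectation need not be. It is therefore unclear whether directional convergence is a property of the learning problem or only of the sample. Even if some network were to spiral on some distribution, one might hope to repair this with more width, more depth, or a better initialization.

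We show that there are distributions on which none of these helps. Our results are as follows.

1. **Directional divergence:** on a single distribution, every flow of every bias-free ReLU network either fails to maintain a positive margin or fails to converge in direction.
2. **A sharp threshold:** for smooth networks and semialgebraic supports, we find the exact thinness exponent at which the finite-length theorem breaks down.

### 1.1 First result: directional divergence

We add two input coordinates to an arbitrary dataset, and place positive examples in a ring in the new plane. The ring is a mixture of smoothed logarithmic spirals, each closer to the unit circle and far rarer than the last. It does not depend on the network. We prove the following (cf. Theorem 3.1).

> *If the flow maintains a positive margin, then the curve swept by $W_t/\|W_t\|$ has infinite length and no limit.*

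The motion is not a reparameterization of a fixed predictor: the normalized output fails to converge at almost every point of the ring. By time $t$ the curve has length $\Omega((\ln\ln t)^b)$. This slow scale is unavoidable, since a positive margin forces length $O(\ln\ln t)$ on every compactly supported distribution.

The construction also limits the finite-sample theorem itself. For every ReLU architecture that can separate the distribution, the length on $n$ samples is $\Omega((\ln\ln n)^b)$, starting from a fixed classifier that already makes no errors (cf. Theorem 3.2).

### 1.2 Second result: a sharp threshold

In our example, small balls can have doubly exponentially small mass. For networks with locally Lipschitz gradients, such as squared ReLU networks, every counterexample with semialgebraic support has this feature (cf. Theorem 4.1).

> *Mass at least $\exp(-\exp(Cr^{-\kappa}))$ on balls of radius $r$ guarantees directional convergence if and only if $\kappa<1/2$.*

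The sufficient condition does not depend on depth, dimension, or the degeneracy of the limiting margin problem.

### 1.3 Further related work

Our analysis starts from the smoothed margin identity of Lyu and Li (2020), and from the radial and spherical decomposition of Ji and Telgarsky (2020). In the latter work, the smoothed margin is within $O(\ln n)$ of the true one. This estimate has no counterpart for a general distribution, and neither does the monotonicity argument of Lyu and Li.

**Convergence.** Cai et al. (2025) treat nearly homogeneous networks on finite data. Do et al. (2026a) prove finite spherical length for every definable $C^1$ potential, and Do et al. (2026b) prove that its trajectories cannot oscillate. Our examples show that a definable network and a definable loss do not suffice for these conclusions on a population risk.

**Negative results.** Earlier counterexamples design the function being optimized. They include the homogeneous Mexican hat (Lyu and Li, 2020), a convex potential (Daniilidis et al., 2022), analytic potentials (Do et al., 2026a), and a loss whose tail changes infinitely often (Ji et al., 2020). In our main result the loss is standard, and the network is chosen after the distribution. Smorodinsky et al. (2026) give $\Omega(1/\ln t)$ rate lower bounds for ReLU trajectories that do converge.

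**Techniques.** Revealing new structure at successive scales is the idea behind the example of Ji et al. (2020), and behind Gibbs measures with no zero-temperature limit (van Enter and Ruszel, 2007). Deriving gradient identities from symmetries is standard (e.g., Kunin et al., 2021). We use a spiral symmetry whose identity is incompatible with alignment. Our positive result combines a variational step in the spirit of Brøndsted and Rockafellar (1965) with the Łojasiewicz method for perturbed gradient flows (Huang and Takáč, 2001).

## 2 Preliminaries and assumptions

Throughout, $\|\cdot\|$ is the Euclidean (Frobenius) norm, $\widetilde W:=W/\|W\|$, and $u(\phi):=(\cos\phi,\sin\phi)$. Positive constants $c,C$ may change from line to line. They may depend on the network, the distribution and a margin lower bound $\gamma_0$, but not on time or sample size.

**Data and networks.** Let $\mu$ be a probability measure on examples $z=(x,y)$, where $y\in\{\pm1\}$, with compact support $Z$. The ball $B(z,r)$ consists of examples with the same label as $z$ and input within distance $r$. For a predictor $\Phi$, set
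$$p(W;z):=y\Phi(x;W),\qquad \mathcal L(W):=\int\ell(p(W;z))\,d\mu(z),\qquad \gamma(W):=\min_{z\in Z}p(\widetilde W;z).$$
All results hold for both $\ell(p)=e^{-p}$ and $\ell(p)=\ln(1+e^{-p})$.

**Assumption 1.** The map $(x,W)\mapsto\Phi(x;W)$ is locally Lipschitz and semialgebraic, and is $L$-positively homogeneous in $W$ for some $L\ge1$.

**Gradient flow.** A flow is a locally absolutely continuous curve on $[0,\infty)$ with $\dot W_t\in-\partial\mathcal L(W_t)$ for a.e. $t$. Here $\partial$ is the Clarke subdifferential, the convex hull of limits of nearby gradients. We do not assume that flows are unique.

**Assumption 2.** The flow maintains a positive margin: $\liminf_{t\to\infty}\gamma(W_t)>0$.

On a finite dataset, this is equivalent to the sum of the losses eventually falling below $\ell(0)$ (Lyu and Li, 2020), which is the hypothesis of Ji and Telgarsky. Let $\zeta_t$ be the length swept by $\widetilde W$ up to time $t$, starting from a fixed time after which $\gamma>0$. Let $\theta$ be the angle between $W_t$ and $\dot W_t$.

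**Smoothed margins.** Suppressing the argument $W$, define
$$\rho:=\|W\|^L,\qquad s:=\ln\rho,\qquad \alpha:=-\ln\mathcal L,\qquad \beta:=\frac1{\mathcal L}\int-\ell'(p)\,p\,d\mu,\qquad dq:=\frac{\ell(p)}{\mathcal L}\,d\mu .$$
Fix $K\ge1$ such that $\Phi(\cdot;W)$ is bounded by $K\rho$ and is $K\rho$-Lipschitz on an open ball containing all inputs. The next two lemmas hold under Assumption 1 and are proved in Appendix A.

**Lemma 2.1.** If $\gamma(W)\ge0$, then for every $z\in Z$ and $r>0$,
$$\gamma\rho-1\le\mathbb E_qp-1\le\beta\le\mathbb E_qp\le\alpha\le p(W;z)+K\rho r+\ln\frac{2}{\mu(B(z,r))}.$$

**Lemma 2.2.** Along a flow, $\langle W,\dot W\rangle=L\beta\mathcal L$ a.e. On any interval where $\beta>0$, the clock $s$ is $C^1$ in $t$ with positive derivative, and a.e.
$$\frac{d}{ds}\frac\alpha\rho=\frac\beta\rho\tan^2\theta-\frac{\alpha-\beta}\rho,\qquad \Big\|\frac{d\widetilde W}{ds}\Big\|=\frac{\tan\theta}L. \tag{1}$$
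Under Assumption 2, eventually $\beta>0$, $\tan\theta\le C$, and $s=\ln\ln t+O(1)$.

## 3 Directional divergence

Write inputs as $x=(v,x')\in\mathbb R^2\times\mathbb R^d$, and let $f_W(v):=\Phi((v,0);W)$. We need only two features of ReLU networks.

**Assumption 3.** The parameters split as $W=(U,V)$, where $U$ is a matrix with two columns, and $\Phi$ depends on $(v,U)$ only through $Uv$. Moreover, there is an $N$ such that for every $W$, the plane can be divided into at most $N$ closed sectors of angle less than $\pi$, on each of which $f_W$ is linear.

Every bias-free fully connected ReLU network satisfies Assumptions 1 and 3. Leaky ReLU, max-pooling and convolutional layers are also allowed. If the first layer is convolutional, $v$ enters as two extra channels that are constant across the image.

**The distribution.** Fix $b\in(0,1/2)$, and for $k\ge1$ let
$$s_k:=k^{1/b},\qquad \epsilon_k:=s_k^{-1/2},\qquad r_k:=8\sum_{j>k}\epsilon_j,\qquad m_k\propto\exp(-e^{s_k}),\quad\sum_km_k=1.$$
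Let $\tau$ be uniform on $[0,2\pi]$, and let $\sigma,\sigma'$ have density proportional to $\exp(-1/(h(1-h)))$ at $h\in(0,1)$, all independently. *Band $k$* is the law $\nu_k$ of the positive example with $x'=0$ and
$$v=\exp(r_k+\epsilon_k\tau+\sigma)\;u(k+\tau+\epsilon_k\sigma'). \tag{2}$$
This is one smoothed turn of a logarithmic spiral, with a *seam* at angle $k$.

Put $\nu:=\sum_km_k\nu_k$. In log-polar coordinates, $\nu_k$ is a convolution with a smooth bump whose derivatives of each order grow polynomially in $k$. Hence $\nu$ has a compactly supported $C^\infty$ density in the plane. Its support contains the unit circle, since $r_k\to0$.

Finally, let $\mu_0$ be uniform on any finite dataset with $v=0$, take any $\delta\in(0,1)$, and set
$$\mu:=(1-\delta)\mu_0+\delta\nu. \tag{3}$$

**Theorem 3.1.** On the distribution (3), under Assumptions 1–3, the following hold.

1. The direction $\widetilde W_t$ does not converge, and $c(\ln\ln t)^b\le\zeta_t\le C(\ln\ln t)^{1/2}$ for all large $t$.
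2. The minimum margin $\gamma(W_t)$ has a limit $a$, but for all except at most $N$ angles $\phi$,
$$\liminf_{t\to\infty}f_{\widetilde W_t}(u(\phi))=a<\limsup_{t\to\infty}f_{\widetilde W_t}(u(\phi)).$$
In particular, $p(\widetilde W_t;z)$ fails to converge for $\nu$-almost every $z$.

Moreover, Assumption 2 holds for every flow started at $R\overline W$, whenever $\gamma(\overline W)>0$ and $R$ is large enough.

Such $\overline W$ are easy to find. If a fully connected network separates the original dataset, then four more units in the first hidden layer and one in each later hidden layer can add $\|v\|_1$ to its output. This separates $\mu$. Note also that the velocity $\dot W_t$ cannot converge in direction, since $\|W_t\|\to\infty$ would then force $\widetilde W_t$ to converge.

The same analysis gives a lower bound on finite samples.

**Theorem 3.2.** Suppose Assumptions 1 and 3 hold, and fix $W_0=R\overline W$ with $\gamma(\overline W)>0$ and $R$ large enough. For all large $n$, with probability at least $1-1/n$ over $n$ independent samples from (3), every flow of the empirical risk from $W_0$ has zero training error at all times, and its total length satisfies
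$$c(\ln\ln n)^b\le\zeta_\infty<\infty .$$

This bound counts all motion from $W_0$ onward, including motion before the sum of the losses drops below $\ell(0)$.

### 3.1 A proof sketch of Theorem 3.1

Full proofs are in Appendix B. Call
$$S_k:=[\,s_k+\ln s_k,\ s_{k+1}-\ln s_{k+1}\,]$$
*stage $k$*. Its length is at least $s_k/k$ for large $k$. While $s\in S_k$, later bands are too rare to matter, and earlier bands are too well classified. The flow therefore sees essentially only $\mu_0$ and band $k$.

Changing bands can lower the smoothed margin $\alpha/\rho$, but the total loss is finite.

**Lemma 3.3.** Given $\gamma_0>0$, there are nonnegative functions $\omega,\eta$ with $\omega(s)\to0$ and $\int^\infty\eta<\infty$ such that, whenever $\gamma(W)\ge\gamma_0$ and $s$ is large enough,
$$\alpha/\rho\le\gamma+\omega(s),\qquad (\alpha-\beta)/\rho\le\eta(s). \tag{4}$$

With (1), this gives $\int^\infty\tan^2\theta\,ds<\infty$, so the flow has a finite budget of misalignment.

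Now let $J$ be the counterclockwise quarter turn, and set $A_k:=J+\epsilon_kI$ and $\xi_k(W):=(UA_k,0)$. Moving the weights along $\xi_k$ has the effect of sliding band $k$ along itself, which changes its risk only at the seam.

**Lemma 3.4.** If $\gamma(W)\ge\gamma_0$, $s\in S_k$ and $k$ is large enough, then every $g\in\partial\mathcal L(W)$ satisfies
$$|\langle g,\xi_k(W)\rangle|\le\exp\big(K\epsilon_k\rho-f_W(u(k))\big)+2\mathcal L(W). \tag{5}$$

Thus the gradient is nearly orthogonal to $\xi_k$, unless $u(k)$ nearly attains the minimum margin. The weights are not orthogonal to $\xi_k$, since $\langle W,\xi_k\rangle=\epsilon_k\|U\|^2$. So either the network brings a near-minimum of its margin to the seam, or $\tan\theta\ge c\epsilon_k$ throughout the stage. The second option uses at least $c/k$ of the budget, and can be taken only rarely.

The seams visit all angles, and no single network can keep up with them.

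**Lemma 3.5.** There is $c_1>0$ such that for every unit $W$ with $\gamma(W)\ge\gamma_0$ and every integer $k$,
$$\max_{0\le j\le2N}f_W(u(k+j))\ge\gamma(W)+c_1 .$$

Hence $\widetilde W$ moves a fixed distance whenever it takes the first option in $2N+1$ consecutive stages.

## 4 A sharp threshold for smooth networks

We now ask when directional convergence survives the passage to infinite data.

**Assumption 4.** The support $Z$ is semialgebraic. The gradient $\nabla_Wp(W;z)$ exists for $W\neq0$, and is Lipschitz on compact subsets of $\{W\ne0\}$, uniformly over $z\in Z$.

For $\kappa>0$, say that $\mu$ has *thinness at most $\kappa$* if, for some $C$,
$$\mu(B(z,r))\ge\exp\big(-\exp(Cr^{-\kappa})\big)\qquad\text{for all }z\in Z,\ r\in(0,1].$$
Finite datasets, and distributions with $\mu(B(z,r))\ge cr^C$, satisfy this for every $\kappa>0$.

**Theorem 4.1.**

1. Under Assumptions 1, 2 and 4, if $\mu$ has thinness at most $\kappa<1/2$, then $\zeta_\infty<\infty$, and so $\widetilde W_t$ converges.
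2. There are a two-parameter polynomial network and a distribution of thinness at most $1/2$, satisfying Assumptions 1 and 4, such that every flow with $W_0\ne0$ satisfies Assumption 2 and winds around the origin infinitely many times.

### 4.1 A proof sketch of Theorem 4.1

Full proofs are in Appendix C. By Lemma 2.1, the measure $q$ favors examples whose normalized margin is within $\epsilon\approx s^{-1/\kappa}$ of the minimum. The flow thus follows an approximate supergradient of $\gamma$, which is semialgebraic even when $\mathcal L$ is not definable. Write $P_z(W):=p(\widetilde W;z)$.

**Lemma 4.2.** Under Assumptions 1 and 4, for every $a$ there are $\vartheta\in(1,2)$ and $c,C>0$ with the following property. If $\|W\|=1$ and $|\gamma(W)-a|\le c$, and a probability measure $q$ on $Z$ satisfies $\mathbb E_qP_z(W)\le\gamma(W)+\epsilon$, then
$$|\gamma(W)-a|\le C\big(\|\mathbb E_q\nabla P_z(W)\|+\sqrt\epsilon\big)^{\vartheta}.$$

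The approximation acts as a force of size $\sqrt\epsilon\approx s^{-1/(2\kappa)}$, which is integrable exactly when $\kappa<1/2$. At $\kappa=1/2$ we realize such a force. Newly visible hard examples stay just behind the weight vector, and push it around the circle at speed of order $1/s$.

## 5 Concluding remarks and open problems

Directional convergence depends on the data as well as the architecture. On the distribution (3), no choice of bias-free ReLU network or initialization yields convergence to a separating direction. For smooth networks on semialgebraic supports, by contrast, only extremely thin distributions can prevent it.

Several questions remain. Lemma 3.5 uses the absence of biases, since a network with biases can be constant on the unit circle, and we do not know whether one distribution defeats all such networks. We also have not determined the least thinness that permits a conclusion as universal as Theorem 3.1. Lastly, our examples rule out a limiting gradient direction but do not decide whether $\theta\to0$. It would be interesting to know whether this weaker form of alignment holds for smooth networks on every compactly supported distribution.

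## A Omitted proofs from Section 2

For both losses and $p\ge0$,
$$\tfrac12e^{-p}\le-\ell'(p)\le\ell(p)\le e^{-p},\qquad -\ell'(p)\ge(1-e^{-p})\ell(p). \tag{6}$$

We also use a direct consequence of the definition of $\partial\mathcal L$. Suppose $\xi$ is a continuous vector field on an open set, and $\langle\nabla\mathcal L,\xi\rangle$ is bounded by a continuous function wherever the gradient exists. Then the same bound holds for all Clarke subgradients. We call this *passing to subgradients*.

**Proof of Lemma 2.1.** By (6) and $pe^{-p}\le1$, we have $\mathbb E_qp-1\le\beta\le\mathbb E_qp$. Also $p\ge\gamma\rho$ on $Z$. Nonnegativity of relative entropy gives
$$0\le\mathbb E_q\ln\frac{dq}{d\mu}=\alpha+\mathbb E_q\ln\ell(p)\le\alpha-\mathbb E_qp.$$
The last inequality of the lemma follows from $\mathcal L\ge\frac12\mu(B(z,r))\exp(-p(W;z)-K\rho r)$. ∎

**Proof of Lemma 2.2.** Differentiating $\mathcal L(e^hW)=\int\ell(e^{Lh}p)\,d\mu$ at $h=0$ and passing to subgradients gives $\langle W,\dot W\rangle=L\beta\mathcal L$. Hence
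$$\dot s=\frac{L^2\beta\mathcal L}{\|W\|^2},\qquad \|\dot W\|\cos\theta=\frac{L\beta\mathcal L}{\|W\|}. \tag{7}$$

Since $\mathcal L$ need not be definable, we check its chain rule. Recall Clarke's directional derivative
$$G^\circ(W;\xi):=\limsup_{W'\to W,\,h\downarrow0}\frac{G(W'+h\xi)-G(W')}h=\max_{g\in\partial G(W)}\langle g,\xi\rangle$$
(Clarke, 1983, Proposition 2.1.2). Each $G_z:=\ell(p(\cdot;z))$ is locally Lipschitz and definable. By Davis et al. (2020, Theorem 5.8), it therefore satisfies
$$G_z^\circ(W_t;\pm\dot W_t)=\pm\tfrac d{dt}G_z(W_t)\qquad\text{for a.e. }t.$$
By Fubini's theorem, for a.e. $t$ this holds for $\mu$-a.e. $z$. The local Lipschitz constants are uniform in $z$, so Fatou's lemma and dominated convergence give
$$\mathcal L^\circ(W_t;\pm\dot W_t)\le\int G_z^\circ(W_t;\pm\dot W_t)\,d\mu=\pm\tfrac d{dt}\mathcal L(W_t).$$
Taking the subgradient $-\dot W_t$ yields $\frac d{dt}\mathcal L=-\|\dot W\|^2$. With (7), we get $d\alpha/ds=\beta/\cos^2\theta$, which gives the first identity in (1). The second follows from (7) and $\|d\widetilde W/dt\|=\|\dot W\|\sin\theta/\|W\|$.

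Under Assumption 2, eventually $\gamma_0\rho\le p\le K\rho$ on $Z$ for some $\gamma_0>0$. Then $\beta>0$, $\rho$ increases, and
$$ce^{-K\rho}\le\dot\rho=L^2\rho^{1-2/L}\int-\ell'(p)p\,d\mu\le Ce^{-\gamma_0\rho/2}. \tag{8}$$
Thus $\rho=\Theta(\ln t)$. Finally, $|\ell'|\le\ell$ gives $\|\dot W\|\le C\|W\|^{L-1}\mathcal L$, so eventually $\tan\theta\le C\rho/\beta\le C$. ∎

## B Omitted proofs from Section 3

We first record two facts about the bands. By (2), a sample from band $k$ has the form
$$v=e^{\sigma+h}u(\phi),\qquad r_k\le h\le r_k+2\pi\epsilon_k, \tag{9}$$
where $\phi$ is uniform modulo $2\pi$ and independent of $\sigma$. In particular, the law of $(\sigma,\phi)$ does not depend on $k$.

Next, let $q_j:=\delta m_j\int\ell(p)\,d\nu_j/\mathcal L$ be the share of band $j$ in the risk. If $\gamma\ge0$, then $\ell(p)\le1$ and $\mathcal L\ge e^{-K\rho}/2$. For large $k$ and $0\le s\le s_{k+1}-\ln s_{k+1}$, it follows that
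$$\sum_{j>k}q_j\le C\exp(K\rho-e^{s_{k+1}})\le C\exp\big((K-s_{k+1})\rho\big)\le e^{-\rho}. \tag{10}$$

**Proof of Lemma 3.3.** By compactness, $\inf_{z\in Z}\mu(B(z,r))>0$ for each $r>0$. Applying Lemma 2.1 at a minimizing example gives the first claim, with
$$\omega(s):=\inf_{r>0}\Big(Kr+e^{-s}\sup_{z\in Z}\ln\frac2{\mu(B(z,r))}\Big)\to0.$$

For the second, let $Z_k$ be the union of the supports of $\mu_0,\nu_1,\dots,\nu_k$. The maps $(\tau,\sigma,\sigma')\mapsto v$ in (2) are Lipschitz uniformly in $k$. A ball of radius $r\le1$ centered in their domain has probability at least $e^{-C/r}$. Therefore
$$\mu(B(z,r))\ge c\exp(-e^{s_k}-C/r)\qquad\text{for }z\in Z_k .$$
Lemma 2.1 with $r=\rho^{-1/2}$ now gives
$$\alpha-p(W;z)\le e^{s_k}+C\sqrt\rho\qquad\text{for }z\in Z_k .$$
By (9), every point of $Z_{k+1}$ is within $C\epsilon_k$ of $Z_k$. So the same bound holds on $Z_{k+1}$ with the additional term $C\epsilon_k\rho$. On all of $Z$, we have $\alpha-p\le K\rho+1$.

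Let $T_k$ be the gap between $S_k$ and $S_{k+1}$, which has length $2\ln s_{k+1}$. By (10), $q(Z_k)\ge1-e^{-\rho}$ when $s\in S_k$, and $q(Z_{k+1})\ge1-e^{-\rho}$ when $s\in T_k$. Since $\alpha-\beta\le\mathbb E_q[\alpha-p]+1$, we may take
$$\eta(s):=e^{s_k-s}+Ce^{-s/2}+C\epsilon_k\mathbf 1[s\in T_k]\qquad\text{for }s\in S_k\cup T_k.$$
Its integral is at most $C+\sum_k(1/s_k+C\epsilon_k\ln s_{k+1})$, which is finite because $b<1/2$. ∎

**Proof of Lemma 3.4.** First consider any $W$ with $\gamma(W)>0$. Let $D_k(W;z)$ be the one-sided derivative of $\ell(p(\cdot;z))$ at $W$ in the direction $\xi_k(W)$. By Assumption 3, it vanishes on the support of $\mu_0$. On the ring, it equals the one-sided derivative of $\ell\circ f_W$ at $v$ in the direction $A_kv$. In particular, $|D_k|\le C\rho\,\ell(p)$.

On band $k$ we have $\partial v/\partial\tau=A_kv$. Conditionally on $(\sigma,\sigma')$, the average of $D_k$ over $\tau$ is therefore
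$$\frac1{2\pi}\Big[\ell(f_W(v))\Big]_{\tau=0}^{\tau=2\pi}.$$
Both endpoints lie on the ray through $u(k+\epsilon_k\sigma')$ and have norm at least $1$. Since $f_W$ is positive and homogeneous on this ray, at both endpoints
$$f_W(v)\ge f_W(u(k+\epsilon_k\sigma'))\ge f_W(u(k))-K\epsilon_k\rho.$$
Consequently,
$$\Big|\int D_k\,d\mu\Big|\le\exp\big(K\epsilon_k\rho-f_W(u(k))\big)+C\rho\,\mathcal L\sum_{j\ne k}q_j. \tag{11}$$
Where $\nabla\mathcal L$ exists, the integral equals $\langle\nabla\mathcal L,\xi_k\rangle$ by dominated convergence. The right side is continuous in $W$, so we may pass to subgradients.

Now suppose $\gamma\ge\gamma_0$ and $s\in S_k$. In the notation of (9), put
$$Y:=e^{\sigma+r_k+2\pi\epsilon_k}f_W(u(\phi))\ge\gamma_0\rho.$$
On band $k$ we have $p\le Y$. On a band $j<k$ we have $r_j\ge r_k+8\epsilon_k$, and hence $p\ge e^{\epsilon_k}Y\ge Y+\gamma_0\epsilon_k\rho$. By (6),
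$$\sum_{j<k}q_j\le\frac{2e^{-\gamma_0\epsilon_k\rho}}{m_k}\,q_k\le C\exp(e^{s_k}-\gamma_0\epsilon_k\rho)\le e^{-\sqrt\rho}$$
for large $k$. The last step uses $e^{s_k}\le\epsilon_k^2\rho$ and $\epsilon_k\ge(\ln\rho)^{-1/2}$, both valid on $S_k$. Together with (10), this shows that the last term of (11) is at most $\mathcal L$. The spare $\mathcal L$ in (5) will absorb sampling error below. ∎

**Proof of Lemma 3.5.** Suppose the arc $[\phi-\chi,\phi+\chi]$ lies in one sector of linearity, where $0<\chi<\pi/2$. Since the unit circle is in the support,
$$f_W(u(\phi))=\frac{f_W(u(\phi-\chi))+f_W(u(\phi+\chi))}{2\cos\chi}\ge\frac{\gamma(W)}{\cos\chi}. \tag{12}$$
The points $u(k),\dots,u(k+2N)$ are pairwise separated by an angle of at least
$$\chi:=\min_{1\le j\le2N}\operatorname{dist}(j,2\pi\mathbb Z)\in(0,1].$$
Three of them lie in one sector, and (12) applies to the middle one. Take $c_1:=\gamma_0(1/\cos\chi-1)$. ∎

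The next lemma serves both theorems. Call a completed stage $k$ *bad* if
$$f_W(u(k))\ge\alpha+K\epsilon_k\rho\qquad\text{throughout }S_k,$$
and *good* otherwise.

**Lemma B.1.** Fix $\gamma_0>0$ and nonnegative functions $\omega,\eta$ with $\omega\to0$ and $\int^\infty\eta<\infty$. There are $s_*,c,C$ with the following property.

Let $\mathcal L$ be the risk of any probability measure supported in $Z$, with $\gamma$ still computed over $Z$. Let $s_*\le\underline s\le\bar s$. Suppose that (4) holds whenever $\gamma\ge\gamma_0$ and $s\in[\underline s,\bar s]$, and that (5) holds when also $s\in S_k$. Then every flow starting at $s=\underline s$ with $\gamma\ge2\gamma_0$ reaches $\bar s$. On the way, it satisfies $\gamma\ge3\gamma_0/2$ and
$$\int_{\underline s}^{\bar s}\tan^2\theta\,ds\le C,\qquad\sum_{k\text{ bad}}\frac1k\le C,\qquad\operatorname{length}(\widetilde W)\ge c\,\bar s^{\,b}-C\underline s^{\,b}.$$

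*Proof.* We enlarge $s_*$ as needed.

*The margin.* As long as $\gamma\ge\gamma_0$, Lemma 2.1 gives $\beta/\rho\ge\gamma_0/2$. Initially $\alpha/\rho\ge2\gamma_0$, so (1) and (4) yield
$$\gamma+\omega(s)\ge\frac\alpha\rho\ge2\gamma_0+\frac{\gamma_0}2\int_{\underline s}^s\tan^2\theta-\int_{s_*}^\infty\eta .$$
For large $s_*$ this implies $\gamma\ge3\gamma_0/2$, so by continuity $\gamma$ never falls to $\gamma_0$. The flow reaches $\bar s$ by (8). The integral bound follows from $\gamma\le K$.

*Bad stages.* By Assumption 3, $f_{(0,V)}\equiv0$. Lipschitz continuity in the parameters gives
$$\gamma_0\le f_{\widetilde W}(u(0))\le C\|U\|/\|W\|.$$
Thus $\langle W,\xi_k\rangle=\epsilon_k\|U\|^2\ge c\epsilon_k\|W\|^2$, while $\|\xi_k\|\le2\|W\|$. Split $\dot W$ into its radial and spherical parts. By (5) and (7), at a.e. time in a bad stage,
$$3\mathcal L\ge\langle\dot W,\xi_k\rangle\ge L\beta\mathcal L\,(c\epsilon_k-2\tan\theta).$$
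Since $\beta\ge\gamma_0e^{s_k}/2$, we obtain $\tan\theta\ge c\epsilon_k$. The stage therefore contributes at least $c\epsilon_k^2s_k/k=c/k$ to $\int\tan^2\theta$. This proves the second bound.

*The length.* Put $M:=2N+1$, and let window $i$ consist of stages $iM,\dots,iM+M-1$. Call a window *clean* if all its stages are good.

Fix a time in a clean window. By Lemma 3.5, some index $k$ of the window has
$$f_{\widetilde W}(u(k))-\gamma(\widetilde W)\ge c_1$$
at that time. Since stage $k$ is good, at some time in that stage the same expression is at most $\omega(s)+K\epsilon_k\le c_1/2$. The expression is Lipschitz in $\widetilde W$, uniformly in $k$. Hence each clean window contributes at least $c$ to the length.

The flow completes the windows $i_0\le i<i_1$, where $i_0:=\lceil\underline s^{\,b}/M\rceil$ and $i_1:=\lfloor\bar s^{\,b}/M\rfloor$. Suppose $G$ of these are clean. Every other window $i$ contains a bad stage $k\le2Mi$, so
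$$C\ge\sum_{i\text{ not clean}}\frac1i\ge\sum_{i=i_0+G}^{i_1-1}\frac1i\ge\ln\frac{i_1}{i_0+G}.$$
Thus $G\ge ci_1-i_0$, which proves the last bound. ∎

**Proof of Theorem 3.1.** Choose $0<2\gamma_0<\liminf\gamma(W_t)$. By Lemmas 2.2, 3.3 and 3.4, Lemma B.1 applies from a sufficiently late time, with any $\bar s$. Since $s=\ln\ln t+O(1)$, it gives the lower bound on $\zeta_t$. The upper bound follows from (1) and Cauchy–Schwarz.

By (1) and (4), the quantity $\alpha/\rho+\int_{\underline s}^s\eta$ is nondecreasing and bounded. Thus $\alpha/\rho$ and $\gamma$ have a common limit $a>0$.

Fix $\phi$. By Weyl's equidistribution theorem, the integers $k$ with $u(k)$ in a given neighborhood of $u(\phi)$ have positive density. Their reciprocals have infinite sum, so infinitely many of them are good. Shrinking the neighborhood gives $\liminf f_{\widetilde W_t}(u(\phi))\le a$. The reverse inequality holds because $u(\phi)$ is in the support.

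Now let $W_*$ be any accumulation point of $\widetilde W_t$, so that $\gamma(W_*)=a$. By (12), $f_{W_*}(u(\phi))>a$ unless $\phi$ is one of the at most $N$ sector boundaries of $f_{W_*}$. This proves part 2, and hence the nonconvergence in part 1.

The final claim is the margin bound of Lemma B.1 with $2\gamma_0=\gamma(\overline W)$. ∎

**Proof of Theorem 3.2.** Let $2\gamma_0=\gamma(\overline W)$, and mark empirical quantities with hats.

*Uniform convergence.* Consider the functions $\ell(p)$, $\ell'(p)p$ and $D_k$ of $z$, treating $W$ and $\epsilon_k\in[0,1]$ as parameters. They belong to a single family definable in the real exponential field, which is o-minimal (Wilkie, 1996). Such a family has finite pseudo-dimension (Laskowski, 1992).

For a family of finite pseudo-dimension bounded by $H$, with probability at least $1-1/n$, all sample means are within $CH\sqrt{\ln n/n}$ of their expectations (Mohri et al., 2018, Chapter 11). When $\gamma>0$ and $\rho\le\ln n$, our functions are bounded by $C\ln n$ on $Z$. For large $n$, we may therefore assume that all these errors are at most $n^{-1/3}$.

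*The lower bound.* Let $\rho_n:=\ln n/(6K)$. If $\gamma\ge\gamma_0$ and $\rho\le\rho_n$, then $\mathcal L\ge n^{-1/6}/2$ and $\beta\le\ln n$. Hence, for large $n$,
$$|\hat\alpha-\alpha|\le\tfrac12,\qquad|\hat\beta-\beta|\le\tfrac12,\qquad\mathcal L+n^{-1/3}\le2\hat{\mathcal L}.$$
So (4) holds empirically, with $\omega+e^{-s}$ and $\eta+e^{-s}$ in place of $\omega$ and $\eta$. These functions do not depend on $n$.

Likewise, (11) holds for the sample mean of $D_k$, with $n^{-1/3}$ added to its right side. Passing to subgradients gives (5) for $\hat{\mathcal L}$. Lemma B.1 with $\bar s=\ln\rho_n$ now gives the lower bound on length, and shows that $\gamma\ge3\gamma_0/2$ until $\rho=\rho_n$.

*Finiteness.* Suppose $\rho\ge\rho_n$ and $\gamma\ge\gamma_0$. Let $W'$ be the positive multiple of $W$ with $\|W'\|^L=\rho_n$. By (6) and Jensen's inequality,
$$2\hat{\mathcal L}(W)\ge\hat{\mathcal L}(W')^{\rho/\rho_n}.$$
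Applying the empirical version of (4) at $W'$, and then Lemma 2.1, gives
$$\gamma-o(1)\le\hat\beta/\rho\le\hat\alpha/\rho\le\gamma+o(1),$$
uniformly as $n\to\infty$.

While $\rho$ grows from $\rho_n$ to $2\ln n/\gamma_0$, the clock $s$ advances by only a constant. By (1), $\gamma$ falls by at most $o(1)$, and so stays above $\gamma_0$. At the end of this interval, $n\hat{\mathcal L}\le1/n<\ell(0)$.

The sum of the losses remains below $\ell(0)$ afterward, so the training error remains zero. Under this condition, the normalized flow of a locally Lipschitz, homogeneous, definable network has finite length (Ji and Telgarsky, 2020, Section 3). ∎

## C Omitted proofs from Section 4

**Proof of Lemma 4.2.** The function $\gamma=\min_zP_z$ is semialgebraic and locally Lipschitz away from $0$. We use the nonsmooth Łojasiewicz inequality (Bolte et al., 2007, Theorem 3.1). Near any $w_0\ne0$, it provides an exponent $\vartheta>1$ such that
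$$|\gamma(w)-\gamma(w_0)|\le C\|g\|^\vartheta$$
for all Fréchet subgradients $g$ of $-\gamma$ at $w$. (At noncritical $w_0$ this is immediate.) Covering the compact set $\{1/2\le\|w\|\le2,\ \gamma(w)=a\}$, we obtain a single $\vartheta\in(1,2)$ with
$$|\gamma(w)-a|\le C\|g\|^\vartheta \tag{13}$$
whenever $1/2\le\|w\|\le2$ and $\gamma(w)$ is close enough to $a$.

Put $\Delta:=\|\mathbb E_q\nabla P_z(W)\|+\sqrt\epsilon$. By enlarging $C$, we may assume that $\Delta$ is small. Let $H>0$ be a Lipschitz constant of all $\nabla P_z$ on the above shell. Choose $w$ to maximize $\gamma(w)-H\|w-W\|^2$ over $\|w-W\|\le1/2$, and set $h:=\|w-W\|$. Then
$$Hh^2\le\gamma(w)-\gamma(W)\le\mathbb E_qP_z(w)-\gamma(W)\le\Delta^2+\Delta h+\tfrac H2h^2.$$
It follows that $h\le C\Delta$ and $0\le\gamma(w)-\gamma(W)\le C\Delta^2$.

In particular, $w$ is an interior maximizer, so $-2H(w-W)$ is a Fréchet subgradient of $-\gamma$ at $w$. By (13),
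$$|\gamma(W)-a|\le C\Delta^\vartheta+C\Delta^2\le C\Delta^\vartheta. \qquad ∎$$

**Proof of Theorem 4.1, part 1.** Apply Lemma 2.1 at a minimizing example, with $r$ a sufficiently large multiple of $s^{-1/\kappa}$ that $\ln(1/\mu(B(z,r)))\le e^{s/2}$. For large $s$, with $\epsilon:=Cs^{-1/\kappa}$, this gives
$$\gamma-\epsilon\le\beta/\rho\le\mathbb E_qP_z(\widetilde W)\le\alpha/\rho\le\gamma+\epsilon.$$
By (1), $\frac d{ds}(\alpha/\rho)\ge c\tan^2\theta-2\epsilon$. Since $\epsilon$ is integrable, $\alpha/\rho$ and $\gamma$ have a common limit $a$. Using $\alpha/\rho\ge\gamma$, we also get
$$\mathcal E(s):=\int_s^\infty\tan^2\theta\le C|a-\gamma|+Cs^{1-1/\kappa}.$$

By homogeneity and (7),
$$\tan\theta=\frac\rho{L\beta}\Big\|\mathbb E_q\Big[\frac{-\ell'(p)}{\ell(p)}\nabla P_z(\widetilde W)\Big]\Big\|.$$
Together with (6), this yields $\|\mathbb E_q\nabla P_z(\widetilde W)\|\le C\tan\theta+Ce^{-\gamma_0\rho}$. Lemma 4.2 then gives
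$$\mathcal E\le C\big(\tan^\vartheta\theta+s^{-\vartheta/(2\kappa)}+s^{1-1/\kappa}\big).$$
Both $\vartheta/(2\kappa)$ and $1/\kappa-1$ exceed $1$. We can therefore fix $\lambda>1$ and $C_1$ such that
$$\mathcal E\le C_1(\tan^\vartheta\theta+s^{-\lambda}),\qquad\lambda(2/\vartheta-1)<1.$$
For a.e. large $s$ with $s^\lambda\mathcal E\ge2C_1$, it follows that
$$-\mathcal E'=\tan^2\theta\ge\Big(\frac{\mathcal E}{2C_1}\Big)^{2/\vartheta}\ge\frac{\mathcal E}{2C_1}\,s^{-\lambda(2/\vartheta-1)}\ge\frac{\lambda\mathcal E}s.$$
Thus $s^\lambda\mathcal E$ is nonincreasing wherever it exceeds $2C_1$, and so it is bounded. By Cauchy–Schwarz,
$$\int_s^{2s}\tan\theta\le\sqrt{s\,\mathcal E(s)}=O(s^{(1-\lambda)/2}).$$
Summing over dyadic intervals and using (1) shows that the length is finite. ∎

**Proof of Theorem 4.1, part 2.** Take one filter $W\in\mathbb R^2$, two patches, and a quadratic activation:
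$$\Phi((x_1,x_2);W):=\langle W,x_1\rangle^2+\langle W,x_2\rangle^2.$$
Draw $(\tau,r)$ with density proportional to $\exp(-e^\tau/\tau^2)$ on $\{\tau\ge1,\ \tau^{-2}\le r\le1\}$, and set
$$\phi:=\tfrac14\ln\tau,\qquad x_1:=\sqrt{1+r}\,u(\phi),\qquad x_2:=\sqrt{2+r}\,u(\phi+\pi/2),\qquad y:=1.$$
(To obtain balanced labels with the same risk, add two patches with output weight $-1$, and let negative examples use those instead.) For $W=\sqrt\rho\,u(\psi)$,
$$p=\rho\big(1+r+\sin^2(\psi-\phi)\big).$$
Thus $\gamma\ge1$ and $\rho$ increases, so every nonzero flow satisfies Assumption 2.

*Thinness.* Fix $r_0\in[0,1]$, an angle $\phi_0$, and $h\le1/4$. Choose $\tau_0\in[h^{-1/2},e^{8\pi}h^{-1/2}]$ with $\frac14\ln\tau_0\equiv\phi_0\pmod{2\pi}$. Choose an interval $I\subset[h,1]$ of length $h$ whose points are within $2h$ of $r_0$.

The rectangle $[\tau_0,\tau_0+h]\times I$ lies in the sampling domain, and has mass at least $ch^2\exp(-e^{\tau_0+1})$. Its inputs are within $Ch$ of the input indexed by $(r_0,\phi_0)$. Hence the thinness is at most $1/2$. The support is the entire cylinder $r\in[0,1]$, $\phi\in\mathbb R/2\pi\mathbb Z$, whose image in input space is semialgebraic.

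*Winding.* In polar coordinates, the flow satisfies
$$\frac{d\psi}{ds}=\frac{\mathbb E\sin2(\psi-\phi)}{4\,\mathbb E[1+r+\sin^2(\psi-\phi)]}, \tag{14}$$
where $\mathbb E$ refers to the probability measure proportional to $-\ell'(p)\,d\mu$. By (6), up to a factor of $2$ and a normalization, its density in $(\tau,r)$ is $\exp(-\rho F/s^2)$, where
$$F:=e^{\tau-s}\frac{s^2}{\tau^2}+s^2r+s^2\sin^2(\psi-\phi).$$
We estimate (14) on the curve $\psi=\psi_*(s):=\frac14\ln(s+6)$, for large $s$.

The region $s-1\le\tau\le s$, $\tau^{-2}\le r\le\tau^{-2}+s^{-3}$ has area $s^{-3}$, and on it
$$F\le1+1+\tfrac{49}{16}+o(1)\le5.5.$$
The part of the domain with $\tau\le2s$ has area at most $2s$. The remainder has weight at most $\int_{2s}^\infty\exp(-e^\tau/\tau^2)\,d\tau\le e^{-\rho}$. Therefore
$$\Pr[F>6]\le Cs^4e^{-\rho/(2s^2)}=o(1/s).$$

On $\{F\le6\}$, we have $r+\sin^2(\psi-\phi)\le6/s^2$, and so $\tau\ge s/\sqrt6$. Also $\tau\le s+2$, because $e^2>6$ and $e^\tau/\tau^2$ increases for $\tau>2$. Hence, on this event,
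$$\tfrac14\ln\frac{s+6}{s+2}\le\psi-\phi\le\frac\pi4,\qquad\text{and so}\qquad\sin2(\psi-\phi)\ge\frac{2-o(1)}s.$$
Substituting into (14), whenever $\psi=\psi_*(s)$ and $s$ is large,
$$\frac{d\psi}{ds}\ge\frac{1-o(1)}{2s}>\frac1{4(s+6)}=\psi_*'(s).$$

At a sufficiently late time, add a multiple of $2\pi$ to $\psi$ so that $\psi>\psi_*$. The last inequality rules out a first later time of equality. Thus $\psi>\psi_*(s)$ from then on, and $\psi\to\infty$. ∎
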